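# One Bit per Comparison: A Smoothed Analysis of Comparison-Based Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In search through comparisons, a database finds the object a user is thinking of by asking which of two displayed objects resembles it more. Known guarantees exceed the entropy $H(\mu)$ of the target distribution by a factor that grows with the dimension of the data. We show that this factor disappears under a slight random perturbation. Start from any metric on $n$ objects and add noise of relative size $\sigma$ to the distances, or start from any Euclidean point set, in any dimension, and add Gaussian noise to the points. With high probability, for all priors at once, generalized binary search then finds the target with error probability $\delta$ in $H(\mu)+O(\log\frac1\sigma+\log\frac1\delta)$ expected comparisons. For perturbed distances, $\sigma$ may be as small as $n^{-\alpha}$ for any fixed $\alpha<1$, while $\sigma=1/(4n)$ can force linear search. With a faulty oracle, the same strategy reaches channel capacity. Low dimension is no substitute for the perturbation: generalized binary search can need $\Omega(\log^2 n/\log\log n)$ comparisons when the doubling constant is at most 8.

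## 1. Introduction

A user who cannot describe a face or a tune can often still say which of two examples is nearer to it. Search through comparisons builds on this ability. The database shows pairs of its objects, and narrows down the user's target from her choices.

Each answer carries at most one bit. If the target is drawn from a prior $\mu$, identifying it therefore takes at least $H(\mu)$ queries on average. Arbitrary yes/no questions achieve $H(\mu)+1$, but a database of $n$ objects offers only $n^2$ comparisons. The basic question is how much this restriction costs.

Existing answers depend on dimension. Karbasi, Ioannidis and Massoulié (2012) use $O(c^6(1+H(\mu)))$ queries, where the doubling constant $c$ is typically exponential in the dimension and can be as large as $n$. Conroy *et al.* (2026) obtain $O(D\log n)$ queries in $\mathbb R^D$, and show that the best comparison may split off only a $1/(2D)$ fraction of the objects.

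Experiments look very different. Karbasi *et al.* (2012) ran two variants of *Generalized Binary Search* (GBS), which always asks the most balanced question. On datasets with up to a few thousand objects and with 3 to 4096 features, both needed about ten queries. That is roughly one bit per comparison, whatever the dimension. The authors suggested that the general guarantee for GBS could be improved for comparisons.

We show that this suggestion is essentially false in the worst case, and true in a strong form in the smoothed sense of Spielman and Teng (2004). Our contributions are as follows.

First, we show that doubling does not explain the performance of GBS. It can be a factor $\Omega(\log n/\log\log n)$ from optimal when $c\le 8$ (Theorem 1).

Second, as our main result, we prove that after a perturbation of size $\sigma$, GBS is within an *additive* $O(\log(2/\sigma))$ of the entropy, apart from the cost of confirming its answer. This holds for arbitrary metrics (Theorem 2) and for Euclidean data of arbitrary dimension (Theorem 3). Under a uniform prior, the target is identified exactly in $\log_2 n+O(\log(2/\sigma))$ expected queries. For arbitrary metrics, the range of $\sigma$ is optimal in the exponent (Theorem 4), and a small arbitrary set of landmarks can supply all the queries.

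Third, for an oracle that errs with probability $\epsilon$, we obtain the corresponding bounds divided by the capacity $1-h(\epsilon)$ (Theorem 5).

The main tool is a statement about elections. If each voter's score for a candidate carries at most $J$ bits about which candidate it is, then among any $N$ candidates there are two whose head-to-head margin is $O(\sqrt{J/\log N})$. A perturbation limits the information in a distance to about $\log(1/\sigma)$ bits, so some comparison is nearly a fair coin.

Section 2 reviews earlier work, and Section 3 sets up the model and gives the worst-case lower bound. Section 4 contains the main results and Section 5 treats faulty oracles. Proofs are in the appendices.

## 2. Related Work

The comparison oracle is due to Goyal *et al.* (2008). Their bounds, and those of Lifshits and Zhang (2009) and Tschopp *et al.* (2011), depend on a disorder constant. Karbasi *et al.* (2011; 2012) introduced the prior and the doubling constant, and showed that some dependence on $c$ is unavoidable in the worst case. Haghiri *et al.* (2017) and Kazemi *et al.* (2018) also assume bounded growth. Conroy *et al.* (2026) remove this assumption in Euclidean space at the price of a factor $D$. Canal *et al.* (2019) and Chumbalov *et al.* (2020) choose comparisons by information gain and analyze a continuum of available queries. We know of no earlier bound, for a general class of finite databases, that is free of dimension and has leading constant one.

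For general query sets, GBS is within a factor $O(H_{\max}(\mu))$ of optimal, where $H_{\max}(\mu)=\max_{x\in\mathsf{supp}(\mu)}\log\frac1{\mu(x)}$, and this is nearly tight (Kosaraju *et al.*, 1999; Dasgupta, 2005). Our Theorem 1 borrows from those lower bounds the idea of luring GBS into a bad region with perfectly balanced questions. Nowak (2011) and Mussmann and Liang (2018) give conditions under which GBS takes $O(\log n)$ queries. Dagan *et al.* (2017) *design* small sets of questions that nearly achieve the entropy of every prior. We show that the comparisons of a perturbed database already form such a set, if a small error probability is allowed.

Several ingredients of our proofs have precedents. For transitive majorities, Lemma 1 is akin to communication lower bounds for the greater-than function (Braverman and Weinstein, 2012; Viola, 2015). Its first part handles arbitrary tournaments. The transitivity of majorities above two thirds is classical, and is also used by Conroy *et al.* Finding a balanced query at a sign change along a path is Nowak's idea, and our path is the Gaussian rotation of Maurey and Pisier (Pisier, 1986). Bisecting the posterior under noise goes back to Horstein (1963) and Burnashev and Zigangirov (1974).

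## 3. Definitions and Preliminaries

Throughout, $\log$ is in base 2, $h$ is the binary entropy function, and $\|w\|=(\sum_z w(z)^2)^{1/2}$. We use standard facts from information theory (Cover and Thomas, 2006).

### 3.1. Search through Comparisons

**Comparison Oracle.** Let $\mathcal N$ be a set of $n$ objects with a symmetric dissimilarity $d$ that vanishes only on the diagonal. For $z\in\mathcal N$, let

$$\mathcal O_z(x,y)=\begin{cases}+1&\text{if } d(z,x)<d(z,y),\\-1&\text{otherwise.}\end{cases}$$

A target $t$ is drawn from $\mu$, and the algorithm queries $\mathcal O_t$.

**Prior Knowledge and Performance Metrics.** As in Karbasi *et al.* (2012), the algorithm knows $\mu$ and the maps $\mathcal O_z$, but no distances or features. Its *query complexity* is its expected number of queries. Its *computational complexity* is the time it needs to choose one query.

The *doubling constant* of $\mu$ is the least $c$ such that $\mu(B_x(2R))\le c\,\mu(B_x(R))$ for all $x\in\mathsf{supp}(\mu)$ and $R\ge0$, where $B_x(R)$ is the closed ball of radius $R$ around $x$.

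### 3.2. Generalized Binary Search

The *margin* of a query under a distribution $w$ on $\mathcal N$ is

$$m_w(x,y)=\sum_z w(z)\,\mathcal O_z(x,y).$$

The two sides of the query have masses $(1\pm m_w)/2$. Algorithm 1 is GBS with queries taken from a set $P\subseteq\mathcal N$ of *landmarks*. Ordinary GBS has $P=\mathcal N$. We call the search *exact* when $\delta=0$.

> **Algorithm 1** GBS$(P,\delta)$
>
> **Input:** Oracle $\mathcal O_t$, prior $\mu$
> **Output:** An object equal to $t$ with probability at least $1-\delta$
>
> 1. Let $w\leftarrow\mu$.
> 2. **while** $\max_z w(z)<1-\delta$:
>    - Submit a pair $(x,y)\in P^2$ that minimizes $|m_w(x,y)|$.
>    - Replace $w$ by the posterior given the answer.
> 3. **return** an object of largest mass under $w$.

Rank nets achieve $O(1+H(\mu))$ whenever $c$ is bounded. GBS does not.

**Theorem 1.** *For infinitely many $n$ there are a metric on $n$ objects and a prior with $c\le8$ such that $O(\log n)$ comparisons identify the target, but exact GBS has query complexity $\Omega(\log^2n/\log\log n)$, however it breaks ties.*

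The proof is in Appendix A.

### 3.3. Perturbed Databases

We consider two models, each with a parameter $\sigma\in(0,1]$. The perturbation is drawn once and becomes part of the database. The prior may be chosen afterwards, by an adversary who has seen it.

**Perturbed Distances.** The values $d(x,y)$, one for each unordered pair of distinct objects, are independent random variables in $[0,1]$. Each has its own arbitrary density, bounded by $1/\sigma$. This is the bounded-density form of smoothed analysis (Beier and Vöcking, 2006). It covers the following cases.

- Take any metric of diameter at most $1/2$, let $\sigma\le1/4$, and add independent noise, uniform on $[\sigma,2\sigma]$, to each distance. The result is again a metric.
- Take any metric with $q$ distinct nonzero values, such as a Hamming, edit or graph distance, and break its ties at random. This amounts to replacing each occurrence of the $j$-th smallest value by a uniform sample from $[\frac{j-1}q,\frac jq]$, so $\sigma=1/q$. No strict comparison changes.

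Such databases need not have low dimension. If all distances exceed $1/2$, the uniform prior has $c=n$.

**Perturbed Features.** An adversary picks a dimension $D$ and points $p_x$ in the unit ball of $\mathbb R^D$. Object $x$ is placed at $\xi_x=p_x+\sigma g_x$, where the $g_x$ are independent standard Gaussian vectors. Distances are Euclidean.

## 4. Reaching the Entropy Bound

We view a query $(x,y)$ as an election between two candidates, in which the possible targets vote with weights $w$. A query is informative when the election is close.

### 4.1. Close Elections

Let $Z$ be a random voter from a finite set. For each voter $z$ and candidate $x$, let $Q_{z,x}$ be an atomless distribution of real scores. Define the *expected margin*

$$M(x,y)=\mathbb E\,\mathrm{sgn}(S'-S),$$

where, given $Z$, the scores $S\sim Q_{Z,x}$ and $S'\sim Q_{Z,y}$ are independent. Thus $M(x,y)=-M(y,x)$.

We say that the scores *carry at most $J$ bits* if $I(X;S\mid Z)\le J$ whenever $X$ is a random candidate independent of $Z$ and $S\sim Q_{Z,X}$.

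**Lemma 1.** *Suppose that there are at least $2^\ell$ candidates, for an integer $\ell\geq1$, and that the scores carry at most $J$ bits. Let $b=\min_{x\ne y}|M(x,y)|$. Then*

*(i) $b^2\le 23J/\ell$, and*

*(ii) if $b>1/3$, then $h\big(\frac{1-b}2\big)\ge1-\frac{J+3}{\ell}$.*

Part (i) gives a nearly even split when $J$ is much smaller than $\ell$. Part (ii) still gives a split into constant fractions when $J$ is close to $\ell$. Repeated use of the lemma yields many such pairs.

**Lemma 2.** *For each $\alpha\in(0,1)$ there is $b_\alpha<1$ such that the following holds for all large $N$. If the scores carry at most $J\le\alpha\log N$ bits, then any set of at least $3N/4$ candidates contains $\lfloor N/8\rfloor$ disjoint pairs with*

$$|M(x,y)|\le b_0:=\min\Big\{b_\alpha,\;5\sqrt{J/\log N}\Big\}.\tag{1}$$

Both lemmas are proved in Appendix B.

### 4.2. Splitting Sets

The posteriors that GBS visits depend on the perturbation. We therefore need actual margins to be small for all $w$ at once. Since a heavy object cannot be divided, we allow an error proportional to $\|w\|$.

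**Definition 1.** *For $0\le b<1$ and $K\ge1$, a set $P\subseteq \mathcal N$ is $(b,K)$-splitting if*

*(a) any two distinct objects answer some query in $P^2$ differently, and*

*(b) for every distribution $w$ on $\mathcal N$, some query in $P^2$ has $|m_w|\le b+K\|w\|$.*

**Lemma 3.** *Fix $\alpha\in(0,1)$ and let $n$ be large. Fix a set $P$ of $N\ge\log^5n$ objects, and perturb distances with $\sigma\ge N^{-\alpha}$. With probability at least $1-1/n$, the set $P$ is $(b_0+\frac3{\log n},\,4)$-splitting, where $b_0$ is given by (1) with $J=\log(1/\sigma)$.*

The proof, in Appendix C, uses the independence of the voters' answers. With perturbed features this independence is lost, because moving one candidate sways all voters together. We instead move the two candidates continuously and show that only a few voters change sides at a time.

**Lemma 4.** *Let $n$ exceed an absolute constant, and perturb features with $\sigma\ge n^{-1/5}$. With probability at least $1-1/n$, the set $\mathcal N$ is $(b_0+\frac{32}{\log n},\,60)$-splitting, where $b_0$ is given by (1) with $N=n$, $\alpha=1/2$ and $J=\log(2/\sigma)$.*

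The proof is in Appendix D.

### 4.3. Query and Computational Complexity

Exact search must rule out every rival of the target, however unlikely. We measure this cost by

$$\Delta(\mu)=H_{\max}(\mu)-H(\mu).$$

It vanishes for uniform priors. It is $O(1)$ for power laws with a fixed exponent below one, such as those in the experiments of Karbasi *et al.* (2012). Section 5 replaces it by $\log(1/\delta)$ for every prior.

**Theorem 2.** *For each $\alpha\in(0,1)$ there is a constant $A$ such that the following holds for $n\ge A$. Fix any set $P$ of $N\ge\log^5n$ landmarks, and perturb distances with $\sigma\ge N^{-\alpha}$. With probability at least $1-1/n$, for every prior $\mu$, GBS$(P,0)$ has query complexity at most*

$$\Big(1+A\,\frac{\log(2/\sigma)}{\log N}\Big)H(\mu)+A\big(1+\Delta(\mu)\big).\tag{2}$$

*In particular, if $\sigma\ge n^{-\alpha}$, ordinary exact GBS has query complexity $H(\mu)+O(\log(2/\sigma)+\Delta(\mu))$.*

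**Theorem 3.** *Perturb features in any dimension $D$, with $\sigma\ge n^{-1/5}$. With probability at least $1-1/n$, for every prior $\mu$, ordinary exact GBS has query complexity at most*

$$H(\mu)+O\big(\log(2/\sigma)+\Delta(\mu)\big),$$

*where the implied constant is absolute.*

Both theorems are proved in Appendix E.

Theorem 2 also reduces the computational cost. With $N$ landmarks, choosing a query takes $O(nN^2)$ time instead of $\Theta(n^3)$. The algorithm only needs each object's ranking of the landmarks, which takes $O(nN\log N)$ offline comparisons instead of $\Theta(n^2\log n)$.

For example, with $N=n^\gamma$ and $\sigma\ge N^{-\alpha}$, the excess over the entropy is $O(\gamma^{-1}\log(2/\sigma)+\Delta(\mu))$. For constant $\sigma$ we may take $N=\lceil\log^5n\rceil$. Time and offline comparisons are then $n\,\mathrm{polylog}(n)$, and the leading term of (2) is still $(1+o(1))H(\mu)$.

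The restriction $\alpha<1$ marks a real transition.

**Theorem 4.** *There is a metric with perturbed distances and $\sigma=1/(4n)$ on which, almost surely, every exact algorithm has query complexity at least $(n-1)/2$ under the uniform prior.*

The proof is in Appendix F. When $\sigma=n^{-0.99}$, the adversary can still plant this instance on about $n^{0.99}/4$ objects and put the whole prior on them. Theorem 2 says that the other objects then supply good questions, wherever the adversary places them.

## 5. Noisy Comparison Oracle

Suppose now that each answer is flipped independently with a known probability $\epsilon\in[0,1/2)$. Algorithm 1 applies unchanged. Its update multiplies $w(z)$ by $1-\epsilon$ if $z$ agrees with the answer and by $\epsilon$ otherwise, and then normalizes.

**Theorem 5.** *In the setting of Theorem 2, with probability at least $1-1/n$, the following holds for all $\mu$, all $\epsilon\in[0,1/2)$ and all $\delta\in(0,1/2]$. GBS$(P,\delta)$ returns the target with probability at least $1-\delta$, and its query complexity is at most*

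$$\frac1{1-h(\epsilon)}\left[\Big(1+A\,\frac{\log(2/\sigma)}{\log N}\Big)H(\mu)+A\log\frac1\delta\right].$$

*The same holds in the setting of Theorem 3 for large $n$, with $P=\mathcal N$ and an absolute constant $A$. For $P=\mathcal N$, the bound in both models is*

$$\frac{H(\mu)+O\big(\log\frac1\sigma+\log\frac1\delta\big)}{1-h(\epsilon)}.$$

The success probability is over the target and the flips. The proof is in Appendix G.

The leading constant is optimal. Each answer conveys at most $1-h(\epsilon)$ bits, so by Fano's inequality every algorithm with error $\delta$ needs at least $(H(\mu)-1-\delta\log n)/(1-h(\epsilon))$ queries on average. The noisy bound for rank nets has constants depending on $c$ and, for the uniform prior, an extra factor $\log\log n$.

## 6. Conclusion

After a small perturbation, comparisons are almost as informative as arbitrary yes/no questions, regardless of dimension, and the greedy rule finds the right ones.

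The results have limits. They are asymptotic, and the constants in our proofs are large. They rely, as the oracle model does, on users who resolve near-ties consistently with the stored rankings. They do not cover the heuristics of Karbasi *et al.* that restrict queries to the version space or to rank nets. Finally, we do not know whether the term $\log(1/\sigma)$ is necessary in the range of Theorem 2.

## A. Proof of Theorem 1

**Objects.** Let $q$ be a large power of 4, let $k=16q$, and let $s=\lceil k/\log k\rceil$. The *main* objects are the triples

$$z=(\gamma,i,r)\in\mathbb Z_4^k\times[k]\times[q]^s.$$

Those sharing $\gamma$ form a *family*, and those sharing $(\gamma,i)$ form a *leg* of that family. Number the main objects by $\iota(z)\in[n_0]$.

The *address* of $z$ is the string $\gamma$ with its $i$-th digit increased by 1 modulo 4, followed by base-4 encodings of $i$ and $r$. Every string of the resulting length, which is $\Theta(k)$, is the address of exactly one object. For $x\ne z$, let $j(z,x)$ be the first position at which their addresses differ.

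For each $\gamma$, let $e_\gamma(x)$ be the first position at which the address of $x$ differs from $\gamma$, or $k+1$ if there is none. Call $x$ *marked* if its leg index equals $e=e_\gamma(x)$ and its $e$-th digit is $\gamma_e+1$. Order the main objects by decreasing $e_\gamma$, then unmarked before marked, then by $\iota$. Let $\mathrm{rk}_\gamma(x)\in[n_0]$ be the rank of $x$ in this order.

**Distances.** Say that $z=(\gamma,i,r)$ *owns* $x$ if the address of $x$ begins with $\gamma_1\cdots\gamma_i$. In that case $j(z,x)=i$, and the digit of $z$ at this position exceeds that of $x$ by 1 modulo 4. So two objects cannot own each other. For a small $\eta>0$, put $d(z,x)=4^{-j(z,x)}+\eta\,\pi(z,x)$, where $\pi$ is symmetric and

$$\pi(z,x)=\begin{cases}2n_0+\iota(z)+\dfrac{\mathrm{rk}_\gamma(x)}{n_0+1}&\text{if } z=(\gamma,i,r)\text{ owns }x,\\[4pt] \iota(z)+\iota(x)&\text{if neither owns the other.}\end{cases}$$

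We claim that $z=(\gamma,i,r)$ orders all $x$ with $e_\gamma(x)\ne i$ according to $\mathrm{rk}_\gamma$. If $e_\gamma(x)>i$, then $z$ owns $x$, so these objects are ordered correctly. If $e_\gamma(x)<i$, then $j(z,x)=e_\gamma(x)$, so a smaller $e_\gamma$ means a larger distance. For such $x$, moreover, $z$ does not own $x$, and $x$ owns $z$ exactly when $x$ is marked. This proves the claim. Hence a query on two main objects leaves all but at most two legs of any family on one side.

We also provide two kinds of *tests*: "is $\gamma\le\gamma^*$ lexicographically?" for each $\gamma^*$, and "is $r_j=v$?" for each $j$ and $v$. For the $\nu$-th test, add objects $a_\nu,b_\nu$ of prior mass zero. For main $z$, put $d(z,a_\nu)=1+4\nu\eta$ and $d(z,b_\nu)=1+(4\nu\pm1)\eta$, with the sign given by the outcome of the test on $z$. Added objects are at distance 1 from each other. Comparing $a_\nu$ with $b_\nu$ performs the test. Any other query involving an added object gets the same answer from all main objects.

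At $\eta=0$, all triangle inequalities on distinct objects are strict. So $d$ is a metric for small $\eta$. Also $\log n=\Theta(k)$.

**Prior.** Give the main objects weights in $[1,2]$, with the same total for every family, and normalize. Choose the weights generically subject to this constraint. Then a union of families can be split into two parts of equal mass only if no family is cut. Indeed, each of the finitely many other splits would impose a further nontrivial linear equation.

For small $\eta$, distances between main objects satisfy $4^{-j}\le d(z,x)\le2\cdot4^{-j}$, where $j=j(z,x)$. Let $j$ be the least value of $j(z,x)$ over main objects $x\ne z$ in $B_z(2R)$, if there are any. Then $B_z(R)$ contains all objects sharing $j$ initial digits with $z$, while every main object in $B_z(2R)$ shares $j-1$. Thus $c\le4\cdot2=8$.

Three comparisons among representatives reveal the next digit of the target's address. So $O(k)$ comparisons identify the target.

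**The run of GBS.** While the support of $w$ is a union of $2^a\ge2$ families, a test of the first kind has margin zero. GBS therefore asks a query of margin zero, which leaves a union of $2^{a-1}$ families. It thus arrives at the whole family of the target.

Suppose that the support is $\{\gamma\}\times[k]\times R_1\times\dots\times R_s$, with some $|R_j|\ge2$. A test of the second kind leaves mass at least $1/(2q)=8/k$ on each side. A query on main objects leaves at most $4/k$ on its smaller side. So GBS asks only tests of the second kind, which preserve this product form, until it knows $r$.

For a uniform target, each coordinate of $r$ takes at least $(q-1)/2$ such tests on average. The prior is within a factor 2 of uniform, so the query complexity is $\Omega(sq)=\Omega(k^2/\log k)$. □

## B. Proofs of Lemmas 1 and 2

**Lemma 1(i).** Assume $b>0$. For a nonempty set $E$ of candidates, let $J(E)=I(X;S\mid Z)$ with $X$ uniform on $E$. We show by induction on $|E|$ that

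$$J(E)\ge \frac{b^2}{23}\log|E|.$$

This is trivial for $|E|=1$. Otherwise, let $X,Y$ be independent and uniform on $E$, and put

$$a(y)=\mathbb E\,M(X,y),\qquad \Gamma=\mathbb E\,|M(X,Y)-a(Y)|.$$

By antisymmetry, $\mathbb E\,a(Y)=0$ and $\mathbb E[M(x,Y)-a(Y)]=-a(x)$ for each $x$. Hence $\mathbb E|a(X)|\le\Gamma$. Since $X\ne Y$ with probability at least $1/2$,

$$b/2\le\mathbb E|M(X,Y)|\le\Gamma+\mathbb E|a(Y)|\le2\Gamma.$$

We can therefore fix $y$ with $\mathbb E|M(X,y)-a(y)|\ge b/4$. Let $B=+1$ if $M(X,y)>a(y)$, and $B=-1$ otherwise. This partitions $E$ into nonempty sets $E_{+1}$ and $E_{-1}$.

Let $U=\int\mathrm{sgn}(s'-S)\,Q_{Z,y}(ds')$. It is a function of $(S,Z)$ with $|U|\le1$ and $\mathbb E[U\mid X]=M(X,y)$. Thus

$$\mathrm{Cov}(B,U)=\mathbb E\big[B\,(M(X,y)-a(y))\big]\ge b/4.$$

As $|BU|\le 1$, this covariance is at most the $L^1$ distance between the law of $(B,U)$ and the product of its marginals. Pinsker's inequality gives $I(B;U)\ge b^2/(32\ln2)\ge b^2/23$. Since $B$ is independent of $Z$,

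$$I(B;S\mid Z)=I(B;S,Z)\ge I(B;U)\ge \frac{b^2}{23}H(B).$$

The chain rule and the induction hypothesis now give

$$J(E)=I(B;S\mid Z)+\mathbb E\,J(E_B)\ge\frac{b^2}{23}\big(H(B)+\mathbb E\log|E_B|\big)=\frac{b^2}{23}\log|E|.$$

Taking $E$ to be the set of all candidates proves (i).

**Lemma 1(ii).** Let $\beta=(1-b)/2<1/3$, and write $x\prec y$ if $M(x,y)>0$. Given $Z$, draw independent scores for all candidates. If $x\prec y$, then $x$ has the lower score with probability at least $1-\beta>2/3$. A cycle $x\prec y\prec u\prec x$ would make three incompatible events occur together with positive probability. So $\prec$ is a linear order.

Label the first $2^\ell$ candidates, in order, by $\ell$-bit strings, and let $X$ be uniform among them. Given its first $\ell-j$ bits, $X$ is uniform on a block of $2^j$ consecutive candidates. Let $y$ be the last candidate in the lower half of this block. Draw a fresh score $S'\sim Q_{Z,y}$, and guess that $X$ is in the lower half if $S<S'$.

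The guess errs with probability at most $\beta$ when $X\ne y$, and with probability $1/2$ when $X=y$. By Fano's inequality and the subadditivity of $h$, the next bit of $X$ has entropy at most $h(\beta)+h(2^{-j-1})$ given $S$, $Z$ and the earlier bits. Summing over $j=1,\dots,\ell$,

$$\ell-J\le H(X\mid S,Z)\le\ell\,h(\beta)+\sum_{i\ge2}(i+\log e)2^{-i}\le\ell\,h(\beta)+3.\qquad\square$$

**Lemma 2.** Repeatedly remove a pair of distinct candidates with least $|M|$. During the first $\lfloor N/8\rfloor$ removals, at least $N/2$ candidates remain, so Lemma 1 applies with $\ell\ge\log N-2$. For large $N$, we have $23/\ell\le25/\log N$ and $(J+3)/\ell\le(1+\alpha)/2$. Let $\beta_\alpha\in(0,1/2)$ solve $h(\beta_\alpha)=(1-\alpha)/2$. Then (1) holds with $b_\alpha=\max\{1/3,\,1-2\beta_\alpha\}$. □

## C. Proof of Lemma 3

We first reduce to a small family of distributions. Let $k=\lceil8\log^3n\rceil$, and let $\mathcal W$ be the set of empirical distributions of $k$-tuples of objects. Then $|\mathcal W|\le n^k=2^{O(\log^4n)}$.

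**Lemma 5.** *Fix any database. Suppose that every $v\in\mathcal W$ has a query in $P^2$ with $|m_v|\le b+K\|v\|$. Then every distribution $w$ has a query in $P^2$ with $|m_w|\le b+\frac{K+1}{\log n}+2K\|w\|$.*

*Proof.* Let $v$ be the empirical distribution of $k$ independent samples from $w$. By Hoeffding's inequality, $|m_v-m_w|\le1/\log n$ for all queries, except with probability at most $2n^2e^{-4\log n}\le1/2$.

Also $\mathbb E\|v\|^2\le\|w\|^2+1/k$. By Markov's inequality, with probability at least $3/4$,

$$\|v\|\le2\|w\|+2/\sqrt k\le2\|w\|+1/\log n.$$

Some $v$ has both properties, and its query works for $w$. □

Fix a distribution $v$ whose support $V$ has at most $k$ elements. For large $n$, $k\le N/4$. Take $Z\sim v$, let the candidates be $P\setminus V$, and let $Q_{z,x}$ be the law of $d(z,x)$.

A variable in $[0,1]$ has differential entropy at most 0. A variable with density at most $1/\sigma$ has differential entropy at least $\log\sigma$. So the scores carry at most $\log(1/\sigma)\le\alpha\log N$ bits. Lemma 2 gives $r=\lfloor N/8\rfloor$ disjoint pairs with $|M|\le b_0$. These pairs depend only on $v$ and on the densities. The answers $\mathcal O_z(x,y)$, over $z\in V$ and over these pairs, involve disjoint sets of distances and are therefore independent.

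For each pair, $m_v(x,y)$ has mean $M(x,y)$ and variance at most $\|v\|^2$. By Chebyshev's inequality, $|m_v|>b_0+2\|v\|$ with probability at most $1/4$. All $r$ pairs fail with probability at most $4^{-r}$. Since $N\ge\log^5n$, we have $|\mathcal W|\,4^{-r}\le1/(2n)$ for large $n$. Lemma 5 then gives property (b).

For property (a), let $v$ be uniform on two objects $z,z'$. For one of its $r$ pairs, let $u$ and $u'$ be the expected answers of $z$ and $z'$. Then $uu'\le\big(\frac{u+u'}2\big)^2\le b_\alpha^2$. The two answers agree with probability $(1+uu')/2\le(1+b_\alpha^2)/2$. So (a) fails with probability at most $n^2\big((1+b_\alpha^2)/2\big)^r\le1/(2n)$ for large $n$. □

## D. Proof of Lemma 4

Property (a) holds almost surely, since the query $(z,z')$ separates $z$ from $z'$.

If $D=1$, pairs of consecutive points realize all threshold cuts. A cut next to a weighted median has $|m_w|\le\max_z w(z)\le\|w\|$, which gives (b). Assume from now on that $D\ge2$.

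We use two facts about a standard Gaussian vector $g$ in $\mathbb R^j$. Multiplying the volume of a ball by the maximal density gives

$$\Pr\big(|g-a|\le\eta\sqrt j\,\big)\le(\sqrt e\,\eta)^j\qquad\text{for all } a\in\mathbb R^j,\ \eta>0.\tag{3}$$

Gaussian concentration gives $\Pr(|g|>\sqrt j\log n)=n^{-\omega(1)}$, uniformly in $j$.

**Regular sets.** Let $\rho=\sigma\sqrt D\,n^{-0.55}$. Call a set of objects *regular* if each member $z$ has $|g_z|\le\sqrt D\log n$ and has fewer than 30 other members within distance $\rho$. Subsets of regular sets are regular.

Given $\xi_z$, by (3) each other object independently falls within $\rho$ of it with probability at most $en^{-1.1}$. So $\mathcal N$ is regular except with probability

$$n\binom n{30}(en^{-1.1})^{30}+n^{-\omega(1)}=O(n^{-2}).$$

Fix $v\in\mathcal W$ with support $V$. Condition on the positions of the objects in $V$, and assume that $V$ is regular. We show that, except with conditional probability $\exp(-n^{0.02})$, some query has

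$$|m_v|\le b_1+30\|v\|,\qquad\text{where } b_1=b_0+1/\log n.\tag{4}$$

A union bound over $\mathcal W$, followed by Lemma 5, then proves the lemma.

**Choosing pairs.** Take $Z\sim v$, let the candidates be $\mathcal N\setminus V$, and let $Q_{z,x}$ be the law of $|\xi_z-\xi_x|$. By rotation invariance, this is the law of

$$\Big(\big(|\xi_z-p_x|+\sigma \zeta_1\big)^2+\sigma^2\big(\zeta_2^2+\dots+\zeta_D^2\big)\Big)^{1/2},$$

where the $\zeta_i$ are independent standard normal variables. For fixed $z$, the numbers $|\xi_z-p_x|$ lie in an interval of length 2, so their variance under any law on $x$ is at most 1. By data processing and the capacity of the Gaussian channel, the scores carry at most $\frac12\log(1+\sigma^{-2})\le\log(2/\sigma)$ bits.

Lemma 2 gives $\lfloor n/8\rfloor$ disjoint pairs with $|\mathbb E\,m_v|\le b_0$. Their margins are independent. Let $L=\lceil n^{0.97}\rceil$. It suffices to show that each pair satisfies (4) with probability at least

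$$\frac1{8(L+1)\log^2n}.\tag{5}$$

**A path of queries.** Fix one such pair $(x,y)$, and write its margin as $m(G)$, where $G=(g_x,g_y)$. Since $|m|\le1$, $|\mathbb E\,m|\le b_0$ and $b_1\le1$, each of the events $m\ge-b_1$ and $m\le b_1$ has probability at least $1/(2\log n)$.

Let $G'$ be an independent copy of $G$, and put

$$G_i=G\cos\frac{i\pi}{2L}+G'\sin\frac{i\pi}{2L},\qquad i=0,\dots,L.$$

Each $G_i$ has the law of $G$. With probability at least $1/(4\log^2n)$, both $m(G_0)\ge-b_1$ and $m(G_L)\le b_1$.

Call a step from $G_i$ to $G_{i+1}$ *abrupt* if two voters in $V$ at distance more than $\rho$ both change their answers. By regularity, a step that is not abrupt changes at most 30 answers, so it changes the margin by at most $60\|v\|$.

Suppose that both endpoint inequalities hold and that no step is abrupt. Then some $G_i$ satisfies (4). Otherwise the margin would start above $b_1+30\|v\|$, end below $-b_1-30\|v\|$, and jump across this interval in one step.

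We show below that an abrupt step occurs with probability $o(1/\log^2n)$. Some $G_i$ then satisfies (4) with probability at least $1/(8\log^2n)$. Since the $L+1$ vectors $G_i$ all have the law of $G$, this gives (5).

**Abrupt steps are rare.** The answer of $z$ is the sign of

$$F_z=|\xi_z-\xi_y|^2-|\xi_z-\xi_x|^2=2\langle\xi_z-\bar\xi,\,u\rangle,$$

where $u=\xi_x-\xi_y$ and $\bar\xi=(\xi_x+\xi_y)/2$. Put $\tau=(\log^3n)/L$ and $s=\sigma\sqrt D\,\tau$.

We first bound the change of $F_z$ in one step. If the noise of $x$ moves from $g$ to $g^+$, then $|\xi_z-\xi_x|^2$ changes by

$$-\sigma\big\langle g^+-g,\;2\xi_z-2p_x-\sigma(g+g^+)\big\rangle.$$

The Gaussian vectors $g^+-g$ and $g+g^+$ are uncorrelated, hence independent. The coordinates of $g^+-g$ are independent, with standard deviation at most $\pi/(2L)$. The second vector in the inner product has norm at most $8\sqrt D\log n$, except with probability $n^{-\omega(1)}$. Given such a vector, the change is a centered Gaussian with standard deviation $O(s/\log^2n)$.

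The same holds for $y$. Hence, except with probability $n^{-\omega(1)}$, no $F_z$ with $z\in V$ changes by more than $s$ in any step. A voter who changes her answer between $G_i$ and $G_{i+1}$ then has $|F_z|\le s$ at $G_i$.

Now fix $i$ and voters $z,z'$ with $|\xi_z-\xi_{z'}|>\rho$. Let $u_1$ be the coordinate of $u$ along $\xi_z-\xi_{z'}$, and let $u_\perp$ be the orthogonal component. Then $u_1$, $u_\perp$ and $\bar\xi$ are independent Gaussians. The variance per coordinate is $2\sigma^2$ for $u$ and $\sigma^2/2$ for $\bar\xi$.

If $|F_z|\le s$ and $|F_{z'}|\le s$, subtracting gives $|u_1|\le s/\rho$. This has probability at most $s/(\sigma\rho)=\tau n^{0.55}/\sigma$.

Given $u$, the variable $F_z$ is Gaussian with standard deviation $\sqrt2\,\sigma|u|$. So $|F_z|\le s$ with conditional probability at most $\min\{1,s/(\sigma|u_\perp|)\}$. Since $D-1\ge D/2$, inequality (3) gives $\Pr(|u_\perp|\le\eta\sigma\sqrt D)\le2\eta$ for all $\eta>0$. Therefore

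$$\mathbb E\min\Big\{1,\frac s{\sigma|u_\perp|}\Big\}\le\int_0^1\min\Big\{1,\frac{2\tau}{\sigma a}\Big\}\,da=O\Big(\frac{\tau\log n}\sigma\Big).$$

We multiply the two bounds, and sum over the $L$ steps and at most $k^2$ pairs of voters. Since $\sigma^{-2}\le n^{0.4}$, an abrupt step occurs with probability at most

$$O\Big(\frac{Lk^2\tau^2n^{0.55}\log n}{\sigma^2}\Big)+n^{-\omega(1)}=O\big(n^{-0.02}\log^{13}n\big).$$

None of the constants depends on $D$. □

## E. Proofs of Theorems 2 and 3

Let $P$ be $(b,K)$-splitting, and put

$$\kappa=\Big(\frac{1-b}{2K}\Big)^2,\qquad R=(1-b^2)^2,\qquad K'=\frac{2K^2}{1-b^2}.$$

Let $w_i$ be the posterior after $i$ queries, let $T$ be the number of queries, and let

$$\Sigma=\mathbb E\sum_{i<T}\|w_i\|^2.$$

We state two auxiliary results for a general error probability $\epsilon$, writing $\lambda=1-2\epsilon$ and $C=1-h(\epsilon)$.

**Lemma 6.** *We have $C\le\lambda^2$ and $\mathbb E\,T\le\frac1R\big(H(\mu)/C+K'\Sigma\big)$.*

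*Proof.* The function

$$\phi(u)=1-h\Big(\frac{1+u}2\Big)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)\ln2}$$

satisfies $\phi(au)\le a^2\phi(u)$ for $|a|,|u|\le1$. In particular, $C=\phi(\lambda)\le\lambda^2$. A query with margin $m$ lowers the entropy of the posterior, in expectation, by

$$\phi(\lambda)-\phi(\lambda m)\ge C(1-m^2).$$

With $\theta=1-b^2$, the query of GBS satisfies

$$m^2\le(b+K\|w\|)^2\le(1+\theta)b^2+(1+1/\theta)K^2\|w\|^2\le1-R+K'\|w\|^2.$$

Summing over the first $\min\{T,j\}$ queries gives $H(\mu)\ge C\big(R\,\mathbb E\min\{T,j\}-K'\Sigma\big)$. Let $j\to\infty$. □

It remains to bound $\Sigma$. Let $\Lambda(w)=\{z\}$ if some $z$ has $w(z)>1/2$, and let $\Lambda(w)=\mathcal N$ otherwise. In both cases,

$$\sum_{z\in\Lambda(w)}w(z)^2\ge\tfrac12\|w\|^2.\tag{6}$$

**Lemma 7.** *Suppose that $w$ is not a point mass. Let $o(z)$ be the mass of the objects that answer the query of GBS differently from $z$. Then $o(z)\ge\frac\kappa2(1-w(z))$ for all $z\in\Lambda(w)$.*

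*Proof.* Let $z^*$ be a heaviest object, and let $w'$ be $w$ conditioned on the complement of $z^*$.

If $K\|w'\|\le(1-b)/2$, property (b) gives a query with $w'$-mass at least $(1-b)/4\ge\kappa$ on each side. Otherwise some $z'$ has $w'(z')\ge\|w'\|^2>\kappa$, and property (a) gives a query that separates $z'$ from $z^*$.

In either case, some query has $w$-mass at least $\kappa(1-w(z^*))$ on each side. So does the query of GBS, which maximizes the smaller side. This proves the claim for $z^*$. If $w(z^*)\le1/2$, both sides have mass at least $\kappa/2$, which proves it for every $z$. □

Now let $\epsilon=\delta=0$. Given the history, $t$ has law $w_i$. So (6) gives

$$\Sigma\le2\,\mathbb E\sum_{i<T}w_i(t)\,\mathbf 1[t\in\Lambda(w_i)].$$

Fix $t$. Let $V_i$ be the support of $w_i$, and let $\rho_i=\mu(V_i\setminus\{t\})/\mu(t)$, so that $w_i(t)=1/(1+\rho_i)$. The sequence $\rho_i$ is nonincreasing. By Lemma 7, it is multiplied by at most $1-\kappa/2$ at each step with $t\in\Lambda(w_i)$. For $i<T$ it is at least $\mu_{\min}/\mu(t)$, where $\mu_{\min}$ is the least positive prior mass.

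The steps with $\rho_i\ge1$ therefore contribute a geometric series with sum at most $2/\kappa$. The steps with $\rho_i<1$ contribute at most $1+\frac2\kappa\ln\frac{\mu(t)}{\mu_{\min}}$. Since $\mathbb E\log\frac{\mu(t)}{\mu_{\min}}=\Delta(\mu)$, we get $\Sigma\le\frac6\kappa(1+\Delta(\mu))$. Lemma 6 then gives

$$\mathbb E\,T\le\frac{H(\mu)}R+\frac{6K'}{R\kappa}\big(1+\Delta(\mu)\big).$$

In Lemmas 3 and 4, for large $n$, we have $K\le60$, $b\le(1+b_\alpha)/2$ and $b^2=O(\log(2/\sigma)/\log N)$. Hence $1/\kappa$, $K'$ and $1/R$ are bounded in terms of $\alpha$, and

$$\frac1R\le1+O_\alpha\Big(\frac{\log(2/\sigma)}{\log N}\Big).\tag{7}$$

This proves (2). For $N=n$, the additive bounds follow from $H(\mu)\le\log n$. In Theorem 3, bounded values of $n$ are covered by $T\le n-1$. □

## F. Proof of Theorem 4

Let $\mathcal N=\{1,\dots,n\}$ and, for $i\ne j$, put

$$d(i,j)=\frac12+\frac{i+j-1+\zeta_{ij}}{4n},$$

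where the $\zeta_{ij}=\zeta_{ji}$ are independent and uniform on $[0,1]$. All distances lie in $[1/2,1]$, so $d$ is a metric, and each has density $4n$. In reverse order, the objects form a self-approaching sequence in the sense of Conroy *et al.* (2026).

Almost surely, for all $x<y$, every object other than $y$ is closer to $x$ than to $y$. Each query thus only tests whether the target is one particular object. For $j\le n-2$, at most $j$ targets are identified within $j$ queries. The query complexity is therefore at least $\sum_{j=0}^{n-2}(1-j/n)\ge(n-1)/2$. □

## G. Proof of Theorem 5

We keep the notation of Appendix E. The algorithm stops only when its output has posterior mass at least $1-\delta$, which gives the success probability once we know that it stops. To bound $\Sigma$, let

$$f(u)=\ln\frac{1+\delta}{1+\delta-u},\qquad\Psi(w)=\sum_zf(w(z)).$$

Since $f$ is increasing and convex on $[0,1]$ with $f(0)=0$, we have $0\le\Psi\le f(1)=\ln(1+1/\delta)$.

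Consider a step with posterior $w$, margin $m$ and next posterior $w'$. Let $Y$ be the received answer, flipped once more with probability $1/4$. Let $w''=\mathbb E[w'\mid Y]$ be the posterior given $Y$. By Jensen's inequality, $\mathbb E\Psi(w')\ge\mathbb E\Psi(w'')$.

With $\lambda'=\lambda/2$, we have $\Pr(Y=\pm1)=(1\pm\lambda'm)/2$. By Bayes' rule, the increment $X_z=w''(z)-w(z)$ is

$$X_z=w(z)\,\frac{\lambda'Y\,(\mathcal O_z(x,y)-m)}{1+\lambda'Ym}.$$

Here $|\mathcal O_z(x,y)-m|=2\,o(z)\le 2(1-w(z))$ and $\lambda'\le1/2$. It follows that

$$\mathbb E X_z=0,\qquad \mathbb E X_z^2\ge\lambda^2w(z)^2o(z)^2,\qquad|X_z|\le2(1-w(z)).$$

The search has not stopped, so $1-w(z)>\delta$. Hence, for every $u$ between $w(z)$ and $w''(z)$,

$$f''(u)=\frac1{(1+\delta-u)^2}\ge\frac1{16(1-w(z))^2}.$$

Taylor's theorem, Lemma 7 and (6) give

$$\mathbb E\Psi(w')-\Psi(w)\ge\frac{\lambda^2}{32}\sum_zw(z)^2\Big(\frac{o(z)}{1-w(z)}\Big)^2\ge\frac{\lambda^2\kappa^2}{256}\,\|w\|^2.$$

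Summing over the steps and using $C\le\lambda^2$, we get $\Sigma\le256\ln(1+1/\delta)/(\kappa^2C)$. By Lemma 6,

$$\mathbb E\,T\le\frac1{RC}\Big(H(\mu)+\frac{256K'}{\kappa^2}\ln\Big(1+\frac1\delta\Big)\Big).$$

In particular, the algorithm stops almost surely. The theorem follows from Lemmas 3 and 4 and inequality (7). □
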